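# First-order equivalents for the true and empirical excess risks of least squares in proportional dimension, under a nearly optimal kurtosis condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares regression with random design and heteroscedastic noise on a linear model of dimension $D\ge\ln n$. The model may be misspecified, and $D$ may be proportional to the sample size $n$. Let $\kappa$ be the largest kurtosis of a function in the model. We find deterministic first-order equivalents, in probability, for the true and empirical excess risks under three conditions: the residual has a bounded fourth moment, a self-consistent leverage function stays bounded, and $\kappa=O(n/(\ln n)^{1+\alpha})$ for some $\alpha>0$. The result is false for $\alpha=0$. We assume no independence between features, no concentration of quadratic forms and no consistency in sup-norm. For models invariant under a transitive compact group, the equivalents are those of a Gaussian design, for every limit of $D/n$ in $(0,1)$. Conversely, the Gaussian formula forces $\kappa=o(D)$ on such models. Examples include hyperbolic crosses in three or more variables, spherical harmonics of one degree, and Walsh polynomials in $d$ variables of degree at most $d/10$.

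**Keywords:** Least-squares regression, Heteroscedasticity, Excess risk, Misspecification, Leverage, Universality.

## 1 Introduction

Saumard [20] proved that the true and empirical excess risks of least squares on a linear model $M$ are both equivalent to $\mathcal C_M/n$, for an explicit complexity $\mathcal C_M$. This equivalence underlies the slope heuristics [4, 1]. His theorem requires a localized basis, consistency in sup-norm, and a dimension $D=O(n/(\ln n)^2)$. He asked how far first-order optimal bounds extend beyond the cases where explicit computations are available. Later work treats other localized bases [16], and general dictionaries with $D\ll\sqrt n$ [21].

These results concern the regime where the empirical Gram matrix is close to its mean. Let $\varphi=(\varphi_1,\dots,\varphi_D)^\top$ be an orthonormal basis of $M$, and set
$$\kappa=\sup_{f\in M\setminus\{0\}}\|f\|_4^4/\|f\|_2^4 .$$
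The Gram matrix is close to its mean when $n\gg\sup|\varphi|^2\ln D$ [8]. Its lower tail is controlled when $n\gg\kappa D$ [19], and Mourtada [15] obtains risk expansions from kurtosis and small-ball conditions. None of this gives the first-order constant when $D$ is proportional to $n$.

In that regime, a well-specified Gaussian design has mean excess risk $\sigma^2D/(n-D-1)$ [6]. The extensions we know of rest on a probabilistic structure of the feature vector: independent coordinates [10], elliptical laws [9], concentration of measure [13], or concentration of quadratic forms around their trace [2, 7, 14]. Many models of nonparametric statistics have none of these properties. The limiting spectrum is known for some deterministic systems [26, 12], but it does not determine the risk, which is sensitive to the smallest eigenvalues. The Gaussian formula can also be wrong, as simulations with consecutive Fourier frequencies indicate [18].

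We show that, as long as leverages stay bounded, the condition
$$\kappa=O\big(n/(\ln n)^{1+\alpha}\big)\tag{1}$$
is enough to determine both excess risks to first order. When $\sup|\varphi|^2=O(n)$, the bound $\kappa=O(n)$ is automatic. Thus (1) asks only for a logarithmic gain on the trivial bound, and we show that it cannot be weakened to $\alpha=0$.

The answer is expressed through a deterministic weight function $w$, which depends on the model, the design and $n$. The empirical excess risk is equivalent to the difference between the minimal population risk and the minimal $w$-weighted population risk. The true excess risk has a variance term and a bias term, the latter being the squared distance between the weighted and unweighted projections of the target. When leverages tend to zero, both formulas reduce to $\mathcal C_M/n$.

Our statements hold in probability as $n\to\infty$. We do not obtain the nonasymptotic deviation probabilities of [20], and we consider bounded features only.

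Section 2 sets the notation and Section 3 describes the method. Section 4 contains the general results, which Section 5 applies to homogeneous models. All proofs are in Section 6.

## 2 Regression framework and notation

### 2.1 Least-squares estimator and excess risks

We observe independent pairs $(X_i,Y_i)\in\mathcal X\times\mathbb R$, $i\le n$, with common law $P$ and empirical law $P_n$. The design has law $P^X$, and $\sigma^2(X)=\operatorname{Var}(Y\mid X)$. The model $M$ is a $D$-dimensional space of bounded measurable functions on which the $L_2(P^X)$ seminorm is a norm. All these objects may depend on $n$.

The contrast is $Ks(x,y)=(y-s(x))^2$. Let $s_M$ and $s_n$ minimize $PKs$ and $P_nKs$ over $M$, and write $\xi(x,y)=y-s_M(x)$. The true and empirical excess risks are
$$P(Ks_n-Ks_M)=\|s_n-s_M\|_2^2\qquad\text{and}\qquad P_n(Ks_M-Ks_n).$$

We identify a function of $M$ with its coordinate vector in the orthonormal basis $\varphi$. For a function $g$ on $\mathcal X$ and a positive definite matrix $H$, put
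$$T(g)=P(g\,\varphi\varphi^\top),\qquad h[H](x)=\varphi(x)^\top H^{-1}\varphi(x),\qquad S_t=\sum_{i\le t}\varphi(X_i)\varphi(X_i)^\top .$$
Finally, set $\rho=n^{-1}\sup_x|\varphi(x)|^2$. Then $D\le n\rho$ and $1\le\kappa\le n\rho$.

### 2.2 The deterministic equivalents

The weight function solves
$$w=\frac1{1+h[nT(w)]}.\tag{2}$$
Given a solution, we write $W=T(w)$, $h=h[nW]$ and $k_w(x,x')=\varphi(x)^\top W^{-1}\varphi(x')$. Thus $k_w$ is the reproducing kernel of $M$ in $L_2(w\,dP^X)$. We call $h$ the leverage function. A second function $v$ solves the linear equation
$$v=\mathcal L(1+v),\qquad \mathcal Lg(x)=\frac{w(x)^2}{n}\int k_w(x,x')^2g(x')\,dP^X(x').\tag{3}$$

**Lemma 1.** *Equation (2) has at most one solution bounded away from zero. If $\rho<1$, it has a solution with $w\ge1-\rho$. If a solution satisfies $w\ge w_{\min}>0$, then (3) has a unique bounded solution, and*
$$\rho\le\frac1{w_{\min}},\qquad 1-w\le h\le\frac{\rho}{w_{\min}},\qquad 0\le v\le\frac{\rho}{w_{\min}^3},$$
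$$P(1-w)=\frac Dn,\qquad Pv=Ph\ge\frac D{n-D}.$$

Let $s_w$ minimize $P(w\,Ks)$ over $M$. Our equivalents for the true and empirical excess risks are
$$\mathcal T_M=\|s_w-s_M\|_2^2+P(v\,Ks_w),\qquad \mathcal E_M=P(Ks_M)-P(w\,Ks_w).$$

Equation (2) is not new. It has the form of the equation of an M-functional of scatter [11], and a scalar version appears for elliptical designs in [9]. Niu, Liao, Ling and Mahoney [17] use it to describe the mean of the inverse of a subsampled Gram matrix, under logarithmic oversampling.

## 3 Outline of the approach

We start from the deterministic criterion $nP(w\,Ks)$ and replace its $n$ terms by the observations, one at a time. After $t$ steps the Gram matrix is $S_t+(n-t)W$. By the Sherman–Morrison formula, a new observation acts with effective weight $1/(1+\text{current leverage})$. Equation (2) makes this weight equal, at the start, to the weight just removed. The leverage function, the minimum of the criterion and its minimizer are then approximate martingales.

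The difficulty is that leverages do not concentrate uniformly in $x$: an observation close to $x$ can lower the leverage at $x$ by a fixed proportion. We use the kurtosis twice. Large jumps only go downward, so a second moment controls upward deviations outside a set of tiny measure. Moreover, each jump, as a function of $x$, is the square of an element of $M$. Its image under $T$ therefore has small operator norm, and matrix concentration controls downward deviations in the norm that we need.

These estimates weaken as the deterministic part of the Gram matrix vanishes. To remove that part, we give geometrically decreasing weights to a small fraction of the sample, until a matrix Bernstein inequality applies. This costs only powers of $\ln\ln n$.

Finally, as noted in [20], the empirical excess risk is the value of an optimization problem, whereas the true excess risk depends on its solution. We recover the latter by perturbing the criterion with $\pm\tau\|s-s_M\|_2^2$.

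Trading a deterministic shift for rank-one updates is the idea of the barrier method [3, 24, 7]. Following a path along which a resolvent is nearly a martingale is the idea of the method of characteristics [23]. Here the barrier is the whole leverage function instead of a trace.

## 4 True and empirical excess risk equivalents

### 4.1 Main assumptions

The positive constants $A$, $w_{\min}$, $A_+$ and $\alpha$ below do not depend on $n$.

- **(A1) Moment of the residual.** $P\xi^4\le A^4$.
- **(A2) Bounded leverage.** Equation (2) has a solution with $w\ge w_{\min}$.
- **(A3) Dimension and kurtosis.** $D\ge\ln n$ and $\kappa\le A_+\,n/(\ln n)^{1+\alpha}$.

By Lemma 1, (A2) holds whenever $\sup|\varphi|^2\le(1-w_{\min})n$.

### 4.2 Theorems

**Theorem 2.** *Assume (A1), (A2) and (A3). Then $s_n$ is unique with probability tending to one, and*
$$P(Ks_n-Ks_M)=\mathcal T_M+o_{\mathbb P}(\rho),\qquad P_n(Ks_M-Ks_n)=\mathcal E_M+o_{\mathbb P}(\rho).$$
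*If moreover $\sup|\varphi|^2=O(D)$ and $\sigma\ge\sigma_{\min}$ for a constant $\sigma_{\min}>0$, then in probability*
$$\frac{P(Ks_n-Ks_M)}{\mathcal T_M}\to1,\qquad\frac{P_n(Ks_M-Ks_n)}{\mathcal E_M}\to1 .$$

The power of the logarithm in (A3) is critical.

**Theorem 3.** *There are models with $|\varphi|^2\equiv D=n/2$ and $\kappa=O(n/\ln n)$, along a sequence of values of $n$, with the following property. If $Y$ is standard Gaussian and independent of $X$, then the true excess risk of every least-squares estimator tends to infinity in probability. For these models (A1) and (A2) hold, and $\mathcal T_M=1$.*

### 4.3 Some additional comments

**Small leverage.** Under (A1) and (A2), Lemma 1 gives $W=I+O(\rho)$. Hence $1-w$ and $v$ both equal $|\varphi|^2/n+O(\rho^2)$, and $\|s_w-s_M\|_2=O(\rho)$. It follows that
$$\mathcal T_M=\frac{\mathcal C_M}n+O(\rho^2),\qquad\mathcal E_M=\frac{\mathcal C_M}n+O(\rho^2),\qquad\mathcal C_M=P(|\varphi|^2\xi^2).$$
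This $\mathcal C_M$ is the complexity of [20]. Since $\kappa\le n\rho$, the hypotheses of the main theorem of [20] imply ours for large $n$. We recover its first-order conclusion without a localized basis or consistency in sup-norm.

**Well-specified homoscedastic regression.** Here $\mathcal E_M=\sigma^2D/n$ and $\mathcal T_M=\sigma^2Ph$. The ratio of true to empirical excess risk is thus asymptotically at least $n/(n-D)$. In particular, the two are not equivalent when $D/n$ has a positive limit.

**Misspecification.** The bias term can be of order one. Take $\varphi=RU$, where $U$ is uniform on the sphere of radius $\sqrt D$. Let $R>0$ be independent of $U$, bounded and nonconstant, with a fixed law and $\mathbb ER^2=1$. Then $w=1/(1+cR^2)$, where $c$ is determined by $\mathbb Ew=1-D/n$. Assumptions (A2) and (A3) hold for every limit of $D/n$ in $(0,1)$. For a regression function $g(R)U_1$,
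$$s_M=\mathbb E[Rg(R)]\,RU_1,\qquad s_w=\frac{\mathbb E[wRg(R)]}{\mathbb E[wR^2]}\,RU_1,$$
and in general these stay at a positive distance from each other.

## 5 The case of homogeneous models

We call $M$ *homogeneous* if a compact group acts continuously and transitively on $\mathcal X$, the law $P^X$ is invariant, and $M$ is an invariant space of continuous functions. Then $|\varphi|^2\equiv D$.

### 5.1 Equivalents for the excess risks

**Theorem 4.** *Let $M$ be homogeneous, with $D/n\to\delta\in(0,1)$.*

*(i) Assume (A1), and $\kappa=O(D/(\ln D)^{1+\alpha})$ for some $\alpha>0$. Then*
$$P(Ks_n-Ks_M)=\frac{\delta}{1-\delta}\,PKs_M+o_{\mathbb P}(1),\qquad P_n(Ks_M-Ks_n)=\delta\,PKs_M+o_{\mathbb P}(1).\tag{4}$$

*(ii) Conversely, let $Y$ be standard Gaussian and independent of $X$. If $s_n$ is unique with probability tending to one and the first formula in (4) holds, then $\kappa=o(D)$.*

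For a finite symmetric set $\Lambda$ of characters of a compact abelian group, the associated model consists of the real functions with spectrum in $\Lambda$. The additive energy of $\Lambda$ is $E(\Lambda)=\#\{(a,b,c,d)\in\Lambda^4:a+b=c+d\}$.

**Corollary 5.** *Assume a uniform design, (A1), and $D/n\to\delta\in(0,1)$. Then (4) holds for:*

1. *any such set of characters with $E(\Lambda)=O(D^3/(\ln D)^{3+\alpha})$ for some $\alpha>0$;*
2. *the hyperbolic cross $\Lambda=\{k\in\mathbb Z^d:\prod_j\max(1,|k_j|)\le N\}$ on the torus, for fixed $d\ge3$;*
3. *the spherical harmonics of a single degree on the two-dimensional sphere;*
4. *the polynomials of degree at most $k$ on $\{-1,1\}^d$, for $1\le k\le d/10$.*

*For any symmetric set of characters, the hypotheses of Theorem 4(ii) imply $E(\Lambda)=o(D^3)$.*

### 5.2 Comments

Consecutive Fourier frequencies have $E(\Lambda)\ge2D^3/3$, so the Gaussian formula fails for them at every $\delta\in(0,1)$. The models of Theorem 3 are homogeneous, so the necessary condition $\kappa=o(D)$ is not sufficient. We do not decide every case between the two conditions, for instance the hyperbolic cross with $d=2$.

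Quadratic forms do not concentrate in example 2. For $g(x)=\cos(2\pi x_1)$, the matrix $T(g)$ has trace zero and norm at most one, but
$$\varphi(x)^\top T(g)\varphi(x)=|\Lambda\cap(\Lambda+e_1)|\,g(x)=(1-o(1))\,D\,g(x).$$
So even the weak condition of [2] fails, although (4) holds.

## 6 Proofs

We write *whp* for "with probability tending to one". Inequalities are meant for $n$ large enough.

### 6.1 Proofs of Section 5

**Proof of Theorem 4.** Since $|\varphi|^2\equiv D$, the constants $w=1-D/n$ and $v=D/(n-D)$ solve (2) and (3), and $s_w=s_M$. Part (i) follows from Theorem 2.

For (ii), put $\theta=\delta/(1-\delta)$. Given the design, the true excess risk is a Gaussian quadratic form. Its mean is $\operatorname{tr}S_n^{-1}$, and its second moment is at most $3(\operatorname{tr}S_n^{-1})^2$. The Paley–Zygmund inequality shows that this mean is bounded in probability. Uniform integrability then gives $Ph[S_n]=\operatorname{tr}S_n^{-1}\to\theta$ in probability.

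Let $\psi(y)=y/(1+y)$, and extend the sample by independent points. For $j\in\{n,n+1\}$, the number $\psi(h[S_j](X_{j+1}))$ is the last diagonal entry of the hat matrix of $X_1,\dots,X_{j+1}$. These entries are exchangeable, lie in $[0,1]$, and whp sum to $D$. Their expectation therefore tends to $\delta=\psi(\theta)$; this is the identity used in [15].

Strict concavity of $\psi$ now gives $h[S_n](X_{n+1})\to\theta$ in probability. The same holds for $h[S_{n+1}](X_{n+2})$, because $h[S_{n+1}]\le h[S_n]$ and the expectations of $\psi$ have the same limit. By homogeneity, the laws of $h[S_n](x)$ and $h[S_{n+1}](x)$ do not depend on $x$. So both variables tend to $\theta$ in probability, uniformly in $x$.

Suppose that $\kappa\ge\epsilon D$ along a subsequence. Choose $f\in M$ with $\|f\|_2=1$ and $Pf^4\ge\epsilon D$, and let $F=\{f^2\ge\epsilon D/2\}$. Since $f^2\le D$, we have $P^X(F)\ge\epsilon/(2D)$. Fix $r\ge2$. Draw $x_1,\dots,x_r$ from $P^X(\cdot\mid F)$, independently of each other and of the sample, and set
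$$\Gamma_{ij}=\varphi(x_i)^\top S_n^{-1}\varphi(x_j).$$
Then $\Gamma_{ii}\to\theta$.

The unordered sample $(X_1,\dots,X_n,x_1)$ has density
$$\frac{\#\{i\le n+1:X_i\in F\}}{(n+1)P^X(F)}$$
with respect to an i.i.d. sample of size $n+1$. This density is bounded in $L_2$. Hence the leverage of $x_2$ with respect to that sample, which equals $\Gamma_{22}-\Gamma_{12}^2/(1+\Gamma_{11})$, also tends to $\theta$. Thus $\Gamma\to\theta I_r$ in probability. On the other hand,
$$\frac{r\epsilon D}2\le\sum_{i\le r}f(x_i)^2\le\|\Gamma\|\sum_{i\le n}f(X_i)^2,$$
and the last sum is at most $2n$ with probability at least $1/2$. This is a contradiction when $r\epsilon\delta>8\theta$. ∎

**Proof of Corollary 5.** For a set of characters with energy $E$, we have
$$E/D^2\le\kappa\le16E^{1/3}.$$
The lower bound comes from $f=\sum_{\chi\in\Lambda}\chi$. For the upper bound, take $\|f\|_2=1$ and split its Fourier coefficients at modulus $E^{-1/6}$. The part $f_1$ with small coefficients satisfies $\|f_1\|_4^4\le E^{-2/3}E$. The other part $f_2$ has at most $E^{1/3}$ terms, so $\|f_2\|_4^4\le\|f_2\|_\infty^2\le E^{1/3}$. This proves item 1 and the last assertion.

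For item 2, the Sobolev embedding $H^{1/4}(\mathbb T)\subset L_4(\mathbb T)$ tensorizes by Minkowski's inequality. It gives the classical bound
$$\|f\|_4^2\le C^d\sum_k\prod_j\max(1,|k_j|)^{1/2}|\hat f(k)|^2\le C^dN^{1/2}\|f\|_2^2 .$$
So $\kappa=O(N)$, whereas $D\asymp N(\ln N)^{d-1}$.

For item 3, Sogge's inequality [22] reads $\|f\|_4\le Cj^{1/8}\|f\|_2$ in degree $j$. As $D=2j+1$, we get $\kappa=O(\sqrt D)$.

For item 4, Bonami's inequality [5] gives $\kappa\le9^k$, whereas $D\ge(d/k)^k\ge10^k$. ∎

### 6.2 Proofs of Sections 2 and 4

**Proof of Lemma 1.** The map $u\mapsto1/(1+h[nT(u)])$ is monotone. If $\rho<1$, it preserves the set of functions with values in $[1-\rho,1]$, and its iterates from $u=1$ decrease to a solution.

Let $u$ and $w$ be two solutions bounded away from zero, and suppose that $a=\inf(u/w)<1$. Then $T(u)\succeq aW$, so
$$u\ge\frac1{1+h/a}\ge aw\,\frac{1+\|h\|_\infty}{a+\|h\|_\infty}.$$
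This contradicts the definition of $a$. By symmetry, $u=w$.

The bounds on $\rho$ and $h$ follow from $w_{\min}I\preceq W\preceq I$ and $h=1/w-1$. The operator $\mathcal L$ preserves positivity, and $\mathcal Lw=w^2h=w(1-w)$. It is therefore a contraction of ratio $1-w_{\min}$ for the norm $\|g/w\|_\infty$. Hence $v=\sum_{k\ge1}\mathcal L^k1$. Since $\mathcal L1\le w\rho/w_{\min}^2$, the bound on $v$ follows.

Next, $P(1-w)=P(wh)=n^{-1}\operatorname{tr}(W^{-1}W)=D/n$. Dividing (3) by $w$ and integrating gives $P(v(1+h))=P(h(1+v))$, that is, $Pv=Ph$. Finally, $Ph=P(1/w)-1\ge D/(n-D)$ by Jensen's inequality. ∎

**Proof of Theorem 3.** For an integer $b\to\infty$, set $k=\lceil\ln b\rceil$, $D=bk$ and $n=2D$. Let $X=(J,U)$, where $J$ is uniform on $\{1,\dots,b\}$ and $U$ is independent and uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$. Take $\varphi=\sqrt b\,e_J\otimes U$. Then $|\varphi|^2=D$, $w=1/2$, $v=1$ and $\kappa\le3b=O(n/\ln n)$.

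Call a block $j$ *bad* if it receives exactly $k$ points and their $k\times k$ design matrix, with rows $U_i$, has a singular value at most $b^{-2/3}$.

Suppose first that the sample size is Poisson with mean $n$. The blocks are then independent, and each receives exactly $k$ points with probability $b^{-(1-\ln2)+o(1)}\ge b^{-0.31}$. Given this, the last point lies within distance $b^{-2/3}$ of the span of the others with probability at least $cb^{-2/3}$. So there is no bad block with probability at most $\exp(-b^{0.02})$. Conditioning on the sample size being $n$ multiplies this bound by at most $e\sqrt n$.

Thus a bad block exists whp. Its design matrix is almost surely invertible, so every least-squares estimator interpolates there. This block contributes at least $b^{-1}b^{4/3}g^2$ to the true excess risk, where $g$ is standard Gaussian given the design. ∎

**Notation for the proof of Theorem 2.** By scaling, assume $A=1$. Constants $c$ and $C$ depend only on those in the assumptions. Set
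$$\ell=\ln\ln n,\qquad\eta=\lceil n/\ell^2\rceil/n,\qquad m=(1-\eta)n,\qquad\nu=\sqrt{\kappa\ln n/n}.$$
By (A3), both $\nu$ and $1/D$ are $o(\eta^p)$ for every fixed $p$.

For a function $g$ on $\mathcal X$, define
$$\|g\|_M=\max\{P(|g|\xi^2),\ \|T(|g|)\|\}.$$
The Cauchy–Schwarz inequality gives $\|g\|_M\le\min(\|g\|_\infty,\sqrt\kappa\|g\|_2)$. In particular,
$$P^X(B)\le n^{-4}\quad\Longrightarrow\quad\|\mathbf 1_B\|_M\le1/n .\tag{5}$$
For $f\in M$ and $e=\xi-f$, it also gives
$$P(|g|e^2)\le(1+\|f\|_2)^2\|g\|_M,\qquad|P(ge\varphi)|\le(1+\|f\|_2)\|g\|_M .\tag{6}$$
We write $\mathbb E_t$ for expectation given the first $t$ observations, and $\Delta_tF=F(X_t,Y_t)-PF$.

The proof uses Lemmas 8 and 9 of Section 6.3, which concern the design only.

**Proof of Theorem 2.** Let $\tau\in\{0,\eta^2,-\eta^2\}$ and $\bar w=w+\tau v$. For $f\in M$, put $Q_u(f)=P[u(\xi-f)^2-\xi^2]$ and
$$L_t(f)=\sum_{i\le t}\big[(\xi_i-f(X_i))^2-\xi_i^2\big]+(m-t)Q_{\bar w}(f)+\eta nQ_w(f)+\tau n\|f\|_2^2,$$
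where $\xi_i=\xi(X_i,Y_i)$. We use this for $0\le t\le m$, and for $0\le t\le n$ when $\tau=0$. The matrix of the quadratic part is
$$H_t=S_t+(m-t)T(\bar w)+\eta nW+\tau nI .$$
Let $V_t$ and $f_t$ be the minimum and the minimizer of $L_t$. When $\tau=0$, the true excess risk is $\|f_n\|_2^2$ and the empirical excess risk is $-V_n/n$.

*Step 1. One-step identities.* Let $f_t^-$ minimize $L_{t-1}-Q_{\bar w}$, whose quadratic part is $H_t^-=H_{t-1}-T(\bar w)$. Set
$$G_t=(H_t^-)^{-1},\qquad w_t=\frac1{1+h[H_t^-]},\qquad e_t=\xi-f_t^-,\qquad g_t=P(\bar we_t\varphi).$$
These objects are determined by the first $t-1$ observations. Completing squares gives
$$f_{t-1}=f_t^-+H_{t-1}^{-1}g_t,\qquad f_t=f_t^-+G_t\,(w_te_t\varphi)(X_t,Y_t).$$
Comparing the corresponding minima and minimizers, we obtain
$$V_t-V_{t-1}=\Delta_t(w_te_t^2-\xi^2)+P\big((w_t-\bar w)e_t^2\big)+g_t^\top H_{t-1}^{-1}g_t,\tag{7}$$
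$$f_t-f_{t-1}=G_t\Delta_t(w_te_t\varphi)+G_tP\big((w_t-\bar w)e_t\varphi\big)+(G_t-H_{t-1}^{-1})g_t .\tag{8}$$

Since $P(\xi\varphi)=0$ and $|\bar w-1|\le C\rho$, we have $|g_t|\le C\rho+2\|f_t^-\|_2$. Therefore, as soon as $\|G_t\|\le1/4$,
$$\|f_t^-\|_2+|g_t|\le C(\|f_{t-1}\|_2+\rho).\tag{9}$$
We also have $0\le1-w_t\le n\rho\|G_t\|$. Expanding $e_t^2$ gives
$$P(w_te_t^2-\xi^2)^2\le C\big((n\rho\|G_t\|)^2+\sqrt\kappa\,\|f_t^-\|_2^2+\kappa\|f_t^-\|_2^4\big).\tag{10}$$

*Step 2. The initial value.* We have
$$L_0(f)/n=Q_w(f)+\tau\big[(1-\eta)P(v(\xi-f)^2)+\|f\|_2^2\big].$$
The first term is minimal at $s_w-s_M=W^{-1}P((w-1)\xi\varphi)$, which has norm $O(\rho)$. Its minimum is $-\mathcal E_M=O(\rho)$. At that point the bracket equals $\mathcal T_M+O(\eta\rho)$ and has gradient $O(\rho)$. Since $L_0/n$ is uniformly strongly convex,
$$V_0/n=-\mathcal E_M+\tau\mathcal T_M+O(\rho\eta^3),\tag{11}$$
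with no remainder when $\tau=0$. Note also that $\mathcal T_M=O(\rho)$.

*Step 3. The minimum stays nearly constant up to time $m$.* Here $H_0=n[W+\tau(I+(1-\eta)T(v))]$. Equation (3) says that
$$v=n^{-1}w^2\,\varphi^\top W^{-1}(I+T(v))W^{-1}\varphi .$$
A first-order expansion in $\tau$ therefore gives
$$\big\|\bar w-(1+h[H_0])^{-1}\big\|_\infty\le C\rho(\tau^2+\eta|\tau|)\le C\rho\eta^3 .$$
Apply Lemma 8 with $N=m$, $R=\eta nW+\tau nI$ and $\epsilon=C\eta^3$. Whp,
$$\|w_t-\bar w\|_M\le C\rho\eta^3\qquad\text{for all }1\le t\le m.\tag{12}$$

Let $t_*$ be the first $t\le m$ at which the inequality in (12) fails or $V_{t-1}<V_0-n\rho$, with $t_*=m+1$ if there is none. The event $\{t<t_*\}$ is determined by the first $t-1$ observations.

For $t\le m$ we have $H_{t-1}\succeq H_t^-\succeq c(n-t)I$ and $L_{t-1}(0)\le Cn\rho$. Hence, for $t<t_*$,
$$c(n-t)\|f_{t-1}\|_2^2\le L_{t-1}(0)-V_{t-1}\le Cn\rho .$$
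By (9), $\|f_t^-\|_2^2+|g_t|^2\le C\rho n/(n-t)\le C\rho/\eta$.

Now sum (7) over $t<t_*$.

- By (6) and (12), the second terms contribute at most $Cn\rho\eta^3\ln(1/\eta)$ in absolute value.
- The third terms contribute at most $C\rho/\eta^2=o(n\rho\eta^3)$.
- The first terms form a martingale. By (10) and $\sqrt\kappa/(n\rho)\le D^{-1/2}$, its variance is at most
$$C(n\rho)^2\eta^{-2}\big(n^{-1}+D^{-1/2}+\kappa/n\big)=o\big((n\rho\eta^3)^2\big).$$

By Doob's inequality, whp $|V_t-V_0|\le Cn\rho\eta^3\ln(1/\eta)$ for all $t<t_*$. This bound is less than $n\rho$, so together with (12) it shows that $t_*=m+1$ whp. Showing the dependence on $\tau$, we conclude that whp
$$V_m(\tau)/n=-\mathcal E_M+\tau\mathcal T_M+O\big(\rho\eta^3\ln(1/\eta)\big).\tag{13}$$

From now on, $f_t$ and the other objects refer to $\tau=0$. At time $m$ the criterion depends on $\tau$ only through $\tau n\|f\|_2^2$. Therefore $V_m(\tau)\le V_m(0)+\tau n\|f_m\|_2^2$. Using (13) with both signs of $\tau$, we obtain whp
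$$\|f_m\|_2^2=\mathcal T_M+O\big(\rho\eta\ln(1/\eta)\big).\tag{14}$$

*Step 4. The last $\eta n$ observations.* For $m<t\le n$ we have $H_t^-=S_{t-1}+(n-t)W$. Put
$$\mu_t=w_{\min}(n-t)+n/(\ln n)^3 .$$
Summing over $m<t\le n$ gives $\sum\mu_t^{-1}\le C\ell$ and $\sum\mu_t^{-2}\le C(\ln n)^3/n$.

By Lemma 9, whp $H_t^-\succeq\mu_tI$ for all these $t$. Moreover,
$$h[S_n+3\eta nI]\le h[H_t^-+\mu_tI]\le h[H_t^-]\le h[S_m].$$
Lemma 9 controls the last function from above. Lemma 8, with $N=n$, $\bar w=w$, $R=3\eta nI$ and $\epsilon=C\eta$, controls the first. So whp the two middle functions are within $C\eta\rho$ of $h$ for $\|\cdot\|_M$.

When $H_t^-\succeq\mu_tI$, we have $G_t^2\preceq(2/\mu_t)\,[G_t-(H_t^-+\mu_tI)^{-1}]$. Thus whp, for all $m<t\le n$,
$$\|G_t\|\le\mu_t^{-1},\qquad\|w_t-w\|_M\le C\eta\rho,\qquad\big\|\,|G_t\varphi|^2\big\|_M\le C\eta\rho/\mu_t .\tag{15}$$

By (14), there is a constant $C_1$ such that $\|f_m\|_2\le C_1\sqrt\rho$ whp. Redefine $t_*$ as the first $t>m$ at which $H_t^-$ is singular, (15) fails, or $\|f_{t-1}\|_2>2C_1\sqrt\rho$, with $t_*=n+1$ if there is none. For $m<t<t_*$, (9) gives $\|f_t^-\|_2+|g_t|\le C\sqrt\rho$.

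Sum (8) over this range and use (6) and (15).

- The martingale terms have total variance at most $C\rho\eta\ell$.
- The norms of the second terms sum to at most $C\rho\eta\ell$.
- Since $\|G_t-H_{t-1}^{-1}\|\le\mu_t^{-2}$, the norms of the third terms sum to at most $C\sqrt\rho(\ln n)^3/n$.

As $\eta\ell\to0$, Doob's inequality gives $\max_{m\le t<t_*}\|f_t-f_m\|_2=o_{\mathbb P}(\sqrt\rho)$. Therefore $t_*=n+1$ whp, and (14) yields $\|f_n\|_2^2=\mathcal T_M+o_{\mathbb P}(\rho)$.

Next sum (7) over the same range. The second and third terms contribute at most $Cn\rho\eta^2+C\rho\ell=o(n\rho)$. By (10), the martingale has variance at most
$$C(n\rho)^2\big((\ln n)^3/n+D^{-1/2}+\kappa/n\big)=o\big((n\rho)^2\big).$$
With (13), this gives $-V_n/n=\mathcal E_M+o_{\mathbb P}(\rho)$. The estimator is unique whp because $S_n\succeq S_m\succ0$.

*Step 5. The ratios.* For every $s$, we have $\mathbb E[Ks\mid X]\ge\sigma^2(X)$. By Lemma 1,
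$$\mathcal E_M\ge P((1-w)\xi^2)\ge\sigma_{\min}^2D/n,\qquad\mathcal T_M\ge\sigma_{\min}^2Pv\ge\sigma_{\min}^2D/n .$$
If $\rho=O(D/n)$, the last assertion follows. ∎

### 6.3 Technical lemmas

A *path* is specified by deterministic data: an integer $N\le n$, weights $a_1,\dots,a_N\in(0,1]$, a function $u:\mathcal X\to[0,2]$, a symmetric matrix $R_0$ and a number $\gamma>0$. We require
$$R_t:=R_0-(a_1+\dots+a_t)T(u)\succeq(a_t/\gamma)I\qquad(1\le t\le N).$$
Along a path, we set
$$H_t=R_t+\sum_{i\le t}a_i\varphi(X_i)\varphi(X_i)^\top,\qquad H_t^-=H_{t-1}-a_tT(u),\qquad G_t=(H_t^-)^{-1},$$
$$h_t=h[H_t],\qquad h_t^-=h[H_t^-],\qquad w_t=(1+a_th_t^-)^{-1}.$$
Then $a_t\|G_t\|\le\gamma$ and $h_t^-\ge\max(h_{t-1},h_t)$.

The Sherman–Morrison formula gives $h_t=h_t^--J_t$, where
$$J_t(x)=a_tw_t(X_t)\big(\varphi(x)^\top G_t\varphi(X_t)\big)^2 .$$
By the definition of $\kappa$,
$$\mathbb E_{t-1}J_t=a_t\varphi^\top G_tT(w_t)G_t\varphi,\qquad\mathbb E_{t-1}J_t^2\le\kappa a_t^2|G_t\varphi|^4 .\tag{16}$$
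Put $y_t=a_t\varphi^\top G_tT(u)G_t\varphi$. Since $0\preceq a_tG_t^{1/2}T(u)G_t^{1/2}\preceq2\gamma I$, we have
$$\frac{y_t}{1+2\gamma}\le h_t^--h_{t-1}\le y_t\le2\gamma h_t^-,\qquad h_t^-\le(1+2\gamma)h_{t-1}.\tag{17}$$

**Lemma 6.** *Consider a path with $\zeta:=10n\gamma\nu\le1$ and $u+1/n\le(1+e^\zeta h_0)^{-1}$. Whp, there is a set $B$ with $P^X(B)\le n^{-4}$ outside which $h_t^-\le e^\zeta h_0$ for all $t\le N$.*

**Proof.** We may ignore the points where $\varphi=0$. Since $n\nu^2\ge1$, we have $\gamma\le\nu/10$ and $n\nu\ge1$.

Let $j_t=J_t/h_t^-$ and $Z_t=\sum_{i\le t}(\mathbb E_{i-1}j_i-j_i)$. As $a_t|G_t\varphi|^2\le\gamma h_t^-$, (16) gives $\mathbb E_{t-1}j_t^2\le\kappa\gamma^2$. By Lemma 10, whp $\max_tZ_t\le4n\gamma\nu$ outside a set $B$ with $P^X(B)\le n^{-4}$. We work on this event.

We prove by induction that $T(w_t)\succeq T(u)$. Assume this for all $i<t$. Then $\mathbb E_{i-1}J_i\ge y_i$, and (17) gives
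$$\ln\frac{h_i}{h_{i-1}}\le\ln(1-j_i)-\ln\Big(1-\frac{y_i}{h_i^-}\Big)\le\mathbb E_{i-1}j_i-j_i+4\gamma^2 .$$
Outside $B$, it follows that
$$h_t^-\le h_0\exp(4n\gamma\nu+4n\gamma^2+2\gamma)\le e^\zeta h_0 .$$
Thus $w_t\ge u+1/n-\mathbf 1_B$ everywhere, and (5) gives $T(w_t)\succeq T(u)$. ∎

**Lemma 7.** *Consider a path with unit weights, and put $\zeta'=14\rho(n\gamma)^2\nu$. If $u\ge(1+2\gamma)\big((1+h_0)^{-1}+\zeta'\big)$, then whp $\|(h_0-h_t)_+\|_M\le\zeta'$ for all $t\le N$.*

**Proof.** Let $b=n\rho\gamma^2$, so that $|G_t\varphi|^2\le b$. Set $Z_t=\sum_{i\le t}(\mathbb E_{i-1}J_i-J_i)$. By (16), $\mathbb E_{t-1}J_t\le b$ and $\mathbb E_{t-1}J_t^2\le\kappa b^2$.

We have $Z_t\le nb$ everywhere. By Lemma 10, whp $\max_tZ_t\le4nb\nu$ outside a set of measure at most $n^{-4}$. Hence, by (5),
$$\|(Z_t)_+\|_M\le5nb\nu .$$

Let $\tilde T(g)$ be the block-diagonal matrix with blocks $P(g\xi^2)$ and $T(g)$, so that $\|g\|_M=\|\tilde T(|g|)\|$. As a function of $x$, $J_t$ is at most the square of an element of $M$ whose squared norm is at most $b$. Therefore
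$$0\preceq\tilde T(J_t)\preceq\sqrt\kappa\,\|J_t\|_2\,I\preceq\kappa bI,\qquad\mathbb E_{t-1}\tilde T(J_t)\preceq bI .$$
Theorem 11, with $L=\kappa b$ and $\mu=nb$, gives $\max_t\|\tilde T(Z_t)\|\le4nb\nu$ whp. Since $|Z_t|=2(Z_t)_+-Z_t$, we obtain whp
$$\max_t\|Z_t\|_M\le14nb\nu=\zeta' .$$

On this event, we prove by induction that $h_t\ge h_0+Z_t$. If this holds at time $t-1$, then $w_t\le(1+h_0)^{-1}+|Z_{t-1}|$. Hence $T(w_t)\preceq T(u)/(1+2\gamma)$. By (16) and (17), $h_t-h_{t-1}\ge\mathbb E_{t-1}J_t-J_t$, which completes the induction. ∎

**Lemma 8.** *Let $N\le n$, and let $\bar w:\mathcal X\to[0,3/2]$ and $R$ be deterministic. Assume that $R\succeq c\eta nI$ and $\bar H:=NT(\bar w)+R\succeq cnI$. Put $\bar h=h[\bar H]$, and assume that*
$$\|\bar w-(1+\bar h)^{-1}\|_\infty\le\epsilon,\qquad\eta^3\le\epsilon=o(1).$$
*Along the path with unit weights, $u=\bar w$ and $R_0=\bar H$, we have whp*
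$$\max_{1\le t\le N}\big(\|h_t-\bar h\|_M+\|h_t^--\bar h\|_M\big)\le C\epsilon\rho .$$

**Proof.** Note that $\bar h\le C\rho\le C$. Let $\epsilon'=C'\epsilon$, with $C'$ a large constant. Consider the two paths obtained by multiplying both $\bar w$ and $\bar H$ by $1-\epsilon'$, or both by $1+\epsilon'$. Their matrices bound ours from below and from above. For both paths we can take $\gamma=C/(\eta n)$, so $\zeta=o(\epsilon)$ and $\zeta'=o(\epsilon\rho)$.

We have the identity
$$\frac1{1+\bar h/(1\pm\epsilon')}-\frac{1\pm\epsilon'}{1+\bar h}=\frac{\mp\epsilon'(1\pm\epsilon')}{(1\pm\epsilon'+\bar h)(1+\bar h)},$$
whose right side has absolute value at least $c\epsilon'$. For $C'$ large, Lemma 6 therefore applies to the lower path and Lemma 7 to the upper one.

Lemma 6 gives $h_t\le h_t^-\le(1+C\epsilon)\bar h$ outside a set $B$ with $P^X(B)\le n^{-4}$. On $B$ we have $h_t^-\le C\rho/\eta$, which by (5) contributes at most $C\rho/(\eta n)$ to the norm. Lemma 7 gives $\|(\bar h-h_t)_+\|_M\le C\epsilon\rho$. Since $h_t\le h_t^-$, both estimates follow. ∎

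**Lemma 9.** *Whp, $S_m\succeq n(\ln n)^{-3}I$ and $\|(h[S_m]-h)_+\|_M\le C\eta\rho$.*

**Proof.** Put $m_1=(1-3\eta)n$, $N=(1-2\eta)n$ and $\beta=2\ell/(\eta n)$. For all $t\ge1$ let $a_t=(1-\beta)^{(t-m_1)_+}$, and for $t\ge0$ let $r_t=\sum_{i>t}a_i$. Then $r_0\ge m_1$ and $r_t\ge a_t(1-\beta)/\beta$.

Consider the path with these weights, $u=(1-C'\eta)w$ and $R_0=r_0T(u)$. We have $R_t=r_tT(u)$, and we can take $\gamma=4\beta/w_{\min}$. Thus $\zeta=O(\nu\ell/\eta)=o(\eta)$, and
$$e^\zeta h_0\le e^{4\eta}h/(1-C'\eta).$$
The identity in the previous proof shows that Lemma 6 applies when $C'$ is a large constant. So whp the set $B'=\{h_N>e^\zeta h_0\}$ has measure at most $n^{-4}$. This set is determined by $X_1,\dots,X_N$, and we condition on such a design. Outside $B'$, we have $h_N\le(1+C\eta)h\le C$.

Let $r=r_N$. Then
$$r=\frac{(1-\beta)^{\eta n+1}}\beta\sim\frac{\eta n}{2\ell(\ln n)^2}.$$
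Hence $r\ge n(\ln n)^{-3}$, and $a:=4r/(\eta n)\le(\ln n)^{-2}$. For the $\eta n$ indices $N<t\le m$, set
$$\Xi_t=a\,\mathbf 1_{X_t\notin B'}\,H_N^{-1/2}\varphi(X_t)\varphi(X_t)^\top H_N^{-1/2}.$$
These matrices have norm at most $Ca$. Their means sum to $4rH_N^{-1/2}T(1-\mathbf 1_{B'})H_N^{-1/2}$, which is at most $CI$ because $H_N\succeq crI$.

By Theorem 11, $\sum\Xi_t$ is within $\eta$ of its mean, except with probability at most $2D\exp(-c\eta^2(\ln n)^2)=o(1)$. Using (5) and $a\le1$, we get whp
$$S_m-S_N\succeq2rI-\eta H_N .$$
Also $S_N\succeq H_N-rT(u)\succeq H_N-rI$, because the weights are at most one. Adding the two inequalities gives
$$S_m\succeq(1-\eta)H_N+rI .$$
This proves the first claim. It also shows that $h[S_m]\le(1+C\eta)h$ outside $B'$, and that $h[S_m]\le\rho(\ln n)^3$ everywhere. The second claim follows from (5). ∎

### 6.4 Probabilistic tools

The first tool is the standard one-sided bound for nonnegative increments, integrated over $x$.

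**Lemma 10.** *Let $j_t(x)\ge0$, for $t\le N\le n$, be adapted and jointly measurable, with $\mathbb E_{t-1}j_t(x)^2\le\kappa s^2$ for a deterministic $s>0$. Let $Z_t=\sum_{i\le t}(\mathbb E_{i-1}j_i-j_i)$. With probability at least $1-n^{-4}$,*
$$P^X\big(\max_tZ_t>4ns\nu\big)\le n^{-4}.$$

**Proof.** For $y\ge0$, we have $e^{-y}\le1-y+y^2/2$. Hence $\exp(\lambda Z_t(x)-t\lambda^2\kappa s^2/2)$ is a supermartingale for every $\lambda>0$. By the maximal inequality, each $x$ belongs to the set in question with probability at most $\exp(-8n\nu^2/\kappa)=n^{-8}$. Fubini's theorem and Markov's inequality finish the proof. ∎

The second is the matrix Freedman inequality [25], in the form it takes for positive increments.

**Theorem 11.** *Let $\Xi_1,\dots,\Xi_N$ be adapted symmetric $d\times d$ matrices such that, almost surely, $0\preceq\Xi_t\preceq LI$ and $\sum_t\mathbb E_{t-1}\Xi_t\preceq\mu I$. Then, for $x>0$,*
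$$\mathbb P\Big(\max_{t\le N}\Big\|\sum_{i\le t}(\Xi_i-\mathbb E_{i-1}\Xi_i)\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{L\mu+Lx/3}\Big).$$
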